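# Sharp Decay Thresholds in Converse Contraction Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the trajectories of a system must approach each other before the convergence is necessarily exponential, so that a Finsler–Lyapunov function exists. We consider time-varying systems with bounded first and second covariant derivatives on Riemannian manifolds of bounded geometry. Suppose that initial distances $r\le1$ become $O(r^ae^{-\ell(t)})$ after time $t$, uniformly in the initial data. For $a=0$, the rate $\ell(t)=te^{-c\sqrt{\ln t}}$ forces exponential contraction if $c<\sqrt{8\ln2}$, and does not if $c>\sqrt{8\ln2}$. For $0<a<1/2$, the rate $\ell(t)=t^\gamma$ forces it exactly when $\gamma$ is at least an explicit exponent $\gamma(a)<1$. For $1/2\le a\le1$, the rate $\ell(t)=b\ln t$ forces it exactly when $a+b>1$. In the first two regimes, the counterexamples can be taken time-varying on $\mathbb R^2$ or time-invariant on $\mathbb R^3$.

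## 1 Introduction and Motivation

Contraction analysis [1] deduces the mutual convergence of trajectories from the decay of tangent vectors. Forni and Sepulchre [2] certify this decay by a Finsler–Lyapunov function (FLF). In the converse direction, Angeli [3] obtains a Lyapunov function on pairs of states from incremental asymptotic stability. The converse theorems on the tangent bundle in [4] and [5, Theorem 3] assume more. Like the classical linearization theorem [6, Theorem 4.15], they start from a bound $Kre^{-\lambda t}$, where $r$ is the initial distance.

Wu and Duan [5, Theorem 4] allow a class $\mathcal{KL}$ bound $\beta(r,t)$. The corrected version of their theorem requires $\beta(r,t)/r$ to converge uniformly in $t$ as $r\to0$. They note that this is restrictive, and leave open whether a smooth system always admits a smooth $\beta$.

All these tangent bundle results use a bound that is linear in $r$ near zero. A bound such as $r^{1/4}e^{-\sqrt t}$ gives no information when divided by $r\to0$. This suggests three questions.

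- **Q1** Can fast decay in time replace the regularity of $\beta$ at $r=0$?
- **Q2** If $\beta$ is Hölder in $r$, how much decay is needed?
- **Q3** Can smooth systems converge at nearly these rates and have no FLF?

We answer them for systems with bounded first and second derivatives on manifolds of bounded geometry. Theorems 2 and 3 give the following picture, for $r\le1$ and $t\ge1$.

| Bound on the distance | Forces an FLF | Does not force an FLF |
|---|---|---|
| $C\exp(-te^{-c\sqrt{\ln t}})$ | $c<\sqrt{8\ln2}$ | $c>\sqrt{8\ln2}$ |
| $Cr^a\exp(-t^\gamma)$, $0<a<\frac12$ | $\gamma\ge\gamma(a)$ | $\gamma<\gamma(a)$ |
| $Cr^at^{-b}$, $\frac12\le a\le1$ | $a+b>1$ | $a+b\le1$ |

Here $\gamma(a)\in(0,1)$ is the unique solution of
$$\Theta(\gamma):=\bigl(1+2^{1/(1-\gamma)}\bigr)^{1-\gamma}=\frac{2-a}{1-a}.\tag{1}$$
For instance, $\gamma(a)=1/2$ at $a=(3-\sqrt5)/4$. Thus $r^{1/4}e^{-\sqrt t}$ forces exponential contraction, while $r^{1/6}e^{-\sqrt t}$ does not. The counterexamples also answer the smoothness question of [5] negatively.

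The closest work on the method concerns nonlinear instability. Henry [7, Theorem 5.1.5] shows that a superlinear remainder cannot stabilize an operator of spectral radius greater than one. Gallay, Texier and Zumbrun [8] stabilize nearly exponential linear growth on a sequence space. Rodrigues and Solà-Morales [9] use Kakutani's weighted shift to construct a $C^1$ map of Hilbert space with an unstable linearization and a bound $r^{1/8}e^{-\lambda t}$. To our knowledge, the thresholds above have not been determined before, even for an equilibrium in $\mathbb R^n$.

**Notation.** The flow is $\phi(t;t_0,x)$ and the Riemannian distance is $d$. As in [5], $\operatorname{Lie}(v)(t,t_0)=\phi(t;t_0,\cdot)_*v$ is the Lie transport, that is, the flow of the complete lift $\tilde f$. The derivative along that flow is $\mathcal L_{\tilde f}$. Constants denoted by $C$ may change from line to line.

## 2 Preliminaries

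Let $\mathcal X$ be a connected Riemannian manifold of *bounded geometry*: its injectivity radius is positive, and its curvature tensor and each covariant derivative of that tensor are bounded. In normal coordinates of a fixed radius, the metric is then uniformly comparable to the Euclidean one and the Christoffel symbols are uniformly bounded [10]. Consider a forward complete $C^2$ system
$$\dot x=f(x,t),\qquad x\in\mathcal X,\quad t\ge0.$$
We call it *regular* if $|\nabla f|\le L$ and $|\nabla^2f|\le L$ everywhere, for some $L$. The derivatives are taken in $x$.

The system is *uniformly globally incrementally asymptotically stable* (UGIAS) if, for some $\beta\in\mathcal{KL}$, any two solutions at distance $r$ at any time $t_0$ are within $\beta(r,t)$ at time $t_0+t$. It is *UGIES* if one can take $\beta=Kre^{-\lambda t}$ with $\lambda>0$. By an FLF we mean a continuous function $V(t,v)$ satisfying
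$$\alpha_1(|v|)\le V\le\alpha_2(|v|),\qquad \mathcal L_{\tilde f}V\le-\alpha_3(V),\qquad\alpha_i\in\mathcal K_\infty.$$
If an FLF exists, the Lie transports of unit vectors are uniformly bounded and tend to zero.

**Theorem 1 (Wu and Duan [5, Theorem 4]).** *A globally Lipschitz $C^2$ system has an FLF if it is UGIAS and $\beta(r,t)/r$ converges uniformly in $t$ as $r\to0+$.*

**Definition 1.** Let $a\in[0,1]$ and $\ell:[1,\infty)\to\mathbb R$. A nonempty family $\mathcal F$ of solutions satisfies the *$(a,\ell)$-estimate* if there are $C>0$ and $r_*\in(0,1]$ such that
$$d\bigl(\phi(t_0+t;t_0,x),\xi(t_0+t)\bigr)\le C\,d(x,\xi(t_0))^a e^{-\ell(t)}\tag{2}$$
whenever $\xi\in\mathcal F$, $t_0$ is in the domain of $\xi$, $t\ge1$ and $0<d(x,\xi(t_0))\le r_*$. The *system* satisfies the estimate if the family of all solutions does.

The hypothesis of Theorem 1 implies (2) with $a=1$ and $\ell\to\infty$.

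The number $\Theta(\gamma)$ is the $1/(1-\gamma)$-norm of the vector $(1,2)$. It decreases strictly from $3$ to $2$ on $(0,1)$, so (1) has a unique solution for $0<a<1/2$. By Hölder's inequality,
$$\max_{0\le s\le1}\,[s^\gamma+2(1-s)^\gamma]=\Theta(\gamma),\tag{3}$$
with the maximum attained at $s_\gamma=(1+2^{1/(1-\gamma)})^{-1}<1/3$.

## 3 Complete lift and finite increments

We first determine how large a displacement can be and still follow the complete lift. In this section the system is regular.

**Lemma 1.** *There are $B,r_0>0$ such that, for all $x$, $t_0$ and $v\in T_x\mathcal X$ with $|v|\le r_0$,*
$$\bigl|\exp_y^{-1}\phi(t_0+1;t_0,\exp_xv)-\operatorname{Lie}(v)(t_0+1,t_0)\bigr|\le B|v|^2,$$
*where $y=\phi(t_0+1;t_0,x)$.*

*Proof.* Put $\sigma(s,t)=\phi(t_0+t;t_0,\exp_xsv)$ and $J=\partial_s\sigma$. Since $D_tJ=\nabla_Jf$,
$$e^{-Lt}|v|\le|J|\le e^{Lt}|v|.\tag{4}$$
The field $Y=D_sJ$ vanishes at $t=0$ and satisfies
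$$D_tY=\nabla_Yf+\nabla^2_{J,J}f+R(f,J)J.$$
The symmetries of the curvature tensor and the Ricci identity give
$$|\langle R(f,J)J,Z\rangle|=|\langle R(J,Z)f,J\rangle|\le2L|J|^2|Z|.$$
Hence $|Y(s,1)|\le C|v|^2$ by Gronwall's inequality. For small $r_0$, the curve $\sigma(\cdot,1)$ lies in the normal chart at $y$. Its second coordinate derivative there is bounded by $C|v|^2$, and Taylor's formula applies. ∎

Let $\mathcal F$ satisfy (2). For integers $t\ge0$, put
$$M(t)=\ln\sup|\operatorname{Lie}(v)(t_0+t,t_0)|,$$
where the supremum is over $\xi\in\mathcal F$, initial times $t_0$ and unit vectors $v$ at $\xi(t_0)$. The sequence $M$ is subadditive, and $|M(t)|\le Lt$ by (4).

The next lemma follows the bootstrap scheme of instability proofs such as [7]. It uses a concave majorant of $M$ in place of a linear one.

**Lemma 2.** *Let $T\ge1$ be an integer. Let $\Psi$ be concave and nondecreasing on $[0,T]$, with $\Psi\ge M$ at the integers. Set*
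$$E=\Psi(T)-M(T),\qquad \Delta=\max_{0\le u\le T}[\Psi(u)+2\Psi(T-u)]-2\Psi(T).$$
*Then, with $C$ independent of $T$ and $\Psi$,*
$$\ell(T)+a\Psi(T)\le(1-a)(\Delta+\ln T)+2E+C.\tag{5}$$

*Proof.* Note that $\Psi$, $E$ and $\Delta$ are nonnegative. Choose $\xi$, $t_0$ and a unit vector $v$ whose transport over time $T$ has norm at least $\frac12e^{\Psi(T)-E}$. Write $A_{t,s}$ for the transport along $\xi$ from time $t_0+s$ to time $t_0+t$. Put
$$\varepsilon=\min\{r_0/2,\ r_*,\ 1/(16B)\},\qquad h=\varepsilon T^{-1}e^{-\Delta-\Psi(T)-E}.$$
Consider the solution starting at $\exp_{\xi(t_0)}(hv)$, and let $z_t$ be its normal coordinate at $\xi(t_0+t)$.

We prove by induction that $|z_t|\le2he^{\Psi(t)}$ for $t\le T$. This bound is at most $r_0$. If it holds before time $t$, Lemma 1 gives
$$|z_t-hA_{t,0}v|\le B\sum_{s<t}\|A_{t,s+1}\|\,|z_s|^2\le4Bh^2\sum_{s<t}e^{\Psi(t-s)+2\Psi(s)}.$$
By concavity, $\Psi(t-s)-\Psi(t)\le\Psi(T-s)-\Psi(T)$. Each exponent is therefore at most $\Psi(t)+\Psi(T)+\Delta$, and
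$$|z_t-hA_{t,0}v|\le\tfrac14he^{\Psi(t)-E}.$$
This closes the induction. At $t=T$ it also gives, together with (2),
$$\tfrac14he^{\Psi(T)-E}\le|z_T|\le Ch^ae^{-\ell(T)}.$$
Taking logarithms and substituting $h$ proves (5). ∎

## 4 Converse Contraction Theorems from Subexponential Bounds

**Theorem 2.** *Let a family $\mathcal F$ of solutions of a regular system on a manifold of bounded geometry satisfy the $(a,\ell)$-estimate, in one of the following cases:*

1. *$a=0$ and $\ell(t)=te^{-c\sqrt{\ln t}}$, with $0\le c<\sqrt{8\ln2}$;*
2. *$0<a<1/2$ and $\ell(t)=t^\gamma$, with $\gamma\ge\gamma(a)$;*
3. *$1/2\le a\le1$ and $\ell(t)-(1-a)\ln t\to\infty$.*

*Then there are $K,\lambda>0$ such that, along every solution in $\mathcal F$,*
$$|\operatorname{Lie}(v)(t_0+t,t_0)|\le Ke^{-\lambda t}|v|.\tag{6}$$
*If the system satisfies the estimate, it is UGIES. For every $p\ge1$ it then has an FLF with $c_1|v|^p\le V\le c_2|v|^p$ and $\mathcal L_{\tilde f}V\le-kV$, where $c_1,c_2,k>0$.*

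*Proof.* If $M(T)<0$ for some $T$, subadditivity and (4) give (6). We assume $M\ge0$ and derive a contradiction in each case.

**Step 1: case 3.** Take $\Psi$ to be the constant $\max_{t\le T}M(t)$. Then $\Delta=\Psi$. Since $a\ge1/2$, inequality (5) gives
$$\ell(T)\le(1-a)\ln T+2E+C.$$
If $M$ is bounded, so is $E$. Otherwise $E=0$ for arbitrarily large $T$. Both alternatives contradict the hypothesis.

**Step 2: case 2.** We may assume $\gamma=\gamma(a)$. For a majorant $\Psi(t)=Ht^\gamma+b$ with $H,b\ge0$, equations (1) and (3) give $\Delta=\frac a{1-a}HT^\gamma+b$. The terms containing $H$ cancel in (5), leaving
$$T^\gamma\le b+\ln T+2E+C.\tag{7}$$
Let $H_*=\limsup M(t)/t^\gamma$.

If $H_*=\infty$, there are arbitrarily large $T$ at which $M(t)/t^\gamma$ exceeds all its earlier values. Taking $H=M(T)/T^\gamma$ and $b=0$ gives $E=0$, contradicting (7).

If $H_*<\infty$, take $H=H_*+1/8$ and fix $b$ so that $\Psi\ge M$ everywhere. For arbitrarily large $T$ we have $M(T)\ge(H_*-1/8)T^\gamma$. Then $E\le T^\gamma/4+b$, again contradicting (7).

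**Step 3: case 1, an inequality for the overshoot.** For $\nu>0$, let
$$G(\nu)=\sup_t\,[M(t)-\nu t].$$
Suppose that $G(2\nu)<\infty$ and that $T\ge1$ maximizes $M(t)-\nu t$ on $\{0,\dots,T\}$. The majorant
$$\Psi(t)=\min\{G(2\nu)+2\nu t,\ M(T)-\nu(T-t)\}$$
has $E=0$ and $\Delta\le G(2\nu)$. Hence
$$\ell(T)\le G(2\nu)+\ln T+C.\tag{8}$$

The limit $\mu=\lim M(t)/t$ exists by subadditivity. If $\mu>0$, then (8) applies with $\nu=2\mu/3$ and arbitrarily large $T$, which is impossible. So $\mu=0$. Moreover, $M$ is unbounded, since otherwise (5) with constant $\Psi$ gives $\ell(T)\le\ln T+C$. Consequently $G(\nu)$ is finite and attained, and it tends to infinity as $\nu\to0$.

**Step 4: case 1, iteration.** Let $T_j$ attain $G_j=G(2^{-j})$. Then $T_j\to\infty$, because $G_j\le LT_j$. By the definition of $G$ and by (8), for large $j$,
$$G_j\le G_{j-1}+2^{-j}T_j,\qquad \ell(T_j)\le2G_{j-1}.$$
Put $y_j=\sqrt{\ln G_j}$. This sequence is nondecreasing and unbounded. Solving the second inequality as a quadratic in $\sqrt{\ln T_j}$ gives $\ln T_j\le y_{j-1}^2+cy_{j-1}+C$. The first inequality then yields
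$$y_j^2-y_{j-1}^2\le\ln\bigl(1+e^{cy_{j-1}-j\ln2+C}\bigr).\tag{9}$$
Dividing by $y_j+y_{j-1}\ge2y_{j-1}$, we obtain
$$y_j-y_{j-1}\le\max\Bigl\{0,\ \frac c2-\frac{j\ln2}{2y_{j-1}}\Bigr\}+o(1).$$
Thus $q=\limsup y_j/j$ is finite. If $q>0$, the bound $q\le\limsup(y_j-y_{j-1})$ implies
$$c\ge2q+\frac{\ln2}q\ge\sqrt{8\ln2},$$
which is excluded. If $q=0$, the right side of (9) is summable, so $y_j$ is bounded. This contradiction completes the proof of (6).

**Step 5: the FLF.** Suppose that $\mathcal F$ contains all solutions. Integrating (6) along a minimizing geodesic gives UGIES. Following [5, Theorem 3], set
$$V(t,v)=\int_t^{t+\delta}|\operatorname{Lie}(v)(\tau,t)|^p\,d\tau,\qquad K^pe^{-p\lambda\delta}\le\tfrac12.$$
By (4) and (6), $V$ is comparable to $|v|^p$. Also,
$$\mathcal L_{\tilde f}V=|\operatorname{Lie}(v)(t+\delta,t)|^p-|v|^p\le-\tfrac12|v|^p.\qquad∎$$

**Remark 1.** The family $\mathcal F$ may consist of a single equilibrium. For regular systems, Theorem 2 therefore strengthens the necessity part of [6, Theorem 4.15]: any of the three bounds makes the linearization uniformly exponentially stable.

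## 5 Sharpness of the Thresholds

**Theorem 3.** *Suppose that either*

1. *$a=0$ and $\ell(t)=te^{-c\sqrt{\ln t}}$, with $c>\sqrt{8\ln2}$, or*
2. *$0<a<1/2$ and $\ell(t)=t^\gamma$, with $0<\gamma<\gamma(a)$.*

*Then there is a $C^\infty$ regular UGIAS system on $\mathbb R^2$ that satisfies the $(a,\ell)$-estimate with $r_*=1$ and for which the Lie transports of unit vectors are not uniformly bounded. There is also a time-invariant system on $\mathbb R^3$ with these properties.*

*For $1/2\le a\le1$ and $\ell(t)=(1-a)\ln t$, there is a $C^\infty$ regular UGIAS system on $\mathbb R$ that satisfies the estimate with $r_*=1$ and is not UGIES.*

*None of these systems has an FLF.*

The construction makes (5) nearly an equality. Periods of growth alternate with gates, which multiply one tangent vector by $e^{-\kappa}$ but reduce bounded increments to almost $e^{-2\kappa}$. Placing small multipliers in a hierarchical pattern is the idea of Kakutani's shift, used nonlinearly in [9]. Here the gates are planar flows, and their positions are chosen to nearly attain the maximum defining $\Delta$.

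Fix a smooth $\chi\ge0$ with support in $(0,1)$ and integral one. A *pulse* is the equation $\dot z=\chi(t)X(z)$ on a unit time interval. It realizes the time-one map of $X$, and pulses concatenate smoothly. A *damping* is an added term $-\lambda(t)z$, with $\lambda\ge0$ continuous. Damping is needed only for the time-invariant example.

**Lemma 3.** *Fix $\theta\in(1,2)$. There are $C_0\ge1$ and $\eta>0$ with the following property. For every $\kappa\ge0$ there is a succession $\Gamma_\kappa$ of at most $C_0(1+\kappa)$ smooth planar pulses, each with $X(0)=0$ and $|DX|,|D^2X|\le C_0$, whose total map satisfies $D\Gamma_\kappa(0)e_1=e^{-\kappa}e_1$. With or without damping:*

- *(a) the transition map over any subinterval of length $t$ is $C_0e^{-\eta t}$-Lipschitz;*
- *(b) the total map is $e^{-\kappa}$-Lipschitz;*
- *(c) $|\Gamma_\kappa(z)-\Gamma_\kappa(z')|\le C_0e^{-\theta\kappa}(1+|z-z'|)$.*

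*Proof.* For $\kappa<1$, use the single pulse $X=-\kappa z$. For $\kappa\ge1$, put
$$\eta=(2-\theta)/8,\qquad p=e^{-2\eta\kappa},\qquad q=e^{-2\kappa},\qquad\epsilon=e^{-\theta\kappa/2},$$
so that $p^2\epsilon=e^{-\kappa}$. Let $\psi(x)=\epsilon^2\sin(x/\epsilon)$, and note that $|\psi''|\le1$. Define
$$P=\operatorname{diag}(p,q),\qquad Z(x,y)=(x,y+\psi(x)),\qquad U(x,y)=(y,-x).$$
The composition $H=P\circ U\circ Z\circ P$ is
$$H(x,y)=\bigl(p\psi(px)+pqy,\ -pqx\bigr).$$
Its derivative has norm $\frac12\bigl(|g|+\sqrt{g^2+4p^2q^2}\bigr)$, where $g=p^2\psi'(px)$. This norm is greatest at the origin, where its value $n_0$ lies in $[e^{-\kappa},2e^{-\kappa}]$. Choose rotations $U_1,U_2$ with $U_2DH(0)U_1e_1=n_0e_1$, and set
$$\Gamma_\kappa=(e^{-\kappa}/n_0)\,U_2\circ H\circ U_1.$$
The derivative identity and (b) follow. Property (c) follows from $|H(z)-H(z')|\le2\epsilon^2+q|z-z'|$.

Realize each $P$ by $\lceil\kappa\rceil$ equal linear pulses. The map of each has norm at most $e^{-\eta}$. The three rotations, the scalar factor and $Z$ take one pulse each. All the fields have uniformly bounded first and second derivatives, and (a) follows.

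Damping multiplies the map of a linear pulse by a scalar in $(0,1]$. With $I(s)=\int_0^s\lambda$, it replaces $Z$ by $e^{-I(1)}(x,y+\tilde\psi(x))$, where
$$\tilde\psi(x)=\int_0^1\chi(s)e^{I(s)}\psi(e^{-I(s)}x)\,ds.$$
Since $|\tilde\psi'|\le\epsilon$ and $e^{-I(1)}|\tilde\psi|\le\epsilon^2$, the three estimates persist. ∎

In cases 1 and 2 of Theorem 3, extend $\ell$ by zero to $[0,1)$ and replace it by its running maximum. This does not change it for large $t$. Note that $\ell\to\infty$ and $\ell(t)=o(t)$.

**Lemma 4.** *In these cases there exist $\theta\in(1,2)$, a concave nondecreasing unbounded function $\Psi$ with $\Psi(0)=0$, and nondecreasing integers $u=u(T)\in[1,T/2]$, defined for $T\ge2$, with the following property. If*
$$\kappa(T)=\Psi(T-u)+\Psi(u)-\Psi(T),\qquad S(T)=\theta\kappa(T)-\Psi(u),$$
*then, for every $m\ge1$,*
$$(1-a)S(T)-a\Psi(T)-\ell(mT)\to\infty.\tag{10}$$

*Proof.* In case 2, choose $\gamma<\gamma'<\gamma(a)$. Take $\Psi(t)=t^{\gamma'}$ and $u=\max\{1,\lfloor s_{\gamma'}T\rfloor\}$. For $\theta=2$, equation (3) would give
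$$T^{-\gamma'}[(1-a)S(T)-a\Psi(T)]\to(1-a)(\Theta(\gamma')-2)-a>0.$$
The limit remains positive for $\theta$ slightly below $2$.

In case 1, choose $\sqrt{2\ln2}<A<c/2$ and put $\mu(t)=e^{-A\sqrt{\ln t}}$. Fix $t_1$ so large that $\mu(t_1)\le1/2$ and $t\mu(t)$ is increasing and concave for $t\ge t_1$. Take
$$\Psi(t)=t\,\mu(\max\{t,t_1\}),\qquad u=\max\{1,\lfloor\Psi(T)\rfloor\}.$$
Then $\sqrt{\ln u}=\sqrt{\ln T}-A/2+o(1)$, so $\mu(u)/\mu(T)\to e^{A^2/2}>2$. For large $T$ we have $\Psi(T-u)\ge(T-u)\mu(T)$, and hence
$$S(T)\ge u\,[(\theta-1)\mu(u)-\theta\mu(T)].$$
For $\theta$ close to $2$, this is eventually at least a positive multiple of $Te^{-2A\sqrt{\ln T}}$. Since $2A<c$, (10) follows. ∎

Concavity gives $\kappa(T)\ge0$. Let $W_1$ be the pulse $X=\Psi(1)z$. For $T\ge2$, define the succession
$$W_T=W_{T-u}\ \Gamma_{\kappa(T)}\ W_u,\tag{11}$$
read from left to right in time. Its *letters* are the copies of $W_1$, of weight $\Psi(1)$, and the gates $\Gamma_\kappa$, of weight $-\kappa$. By induction, the total weight of $W_T$ is $\Psi(T)$. Without damping, therefore,
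$$DW_T(0)e_1=e^{\Psi(T)}e_1.\tag{12}$$
Let $L_0$ bound the first two spatial derivatives of all these time-dependent fields.

**Lemma 5.** *For every $m\ge1$ there is $C(m)$ with the following property. Take any $W_T$, any damping and any time subinterval of length $t$. Two solutions at distance $r\le1$ at its beginning are within $C(m)r^ae^{-\ell(mt)}$ at its end.*

*Proof.* Enlarge $C_0$ so that Lemma 3(a) also holds for $W_1$.

**Step 1: blocks.** A *block* is a string of consecutive complete letters. Its Lipschitz constant is at most the exponential of its weight. Every block in $W_T$ has weight at most $\Psi(T)$. Indeed, a block either lies in one of the two sides of (11), where induction applies, or has weight at most $\Psi(T-u)-\kappa(T)+\Psi(u)=\Psi(T)$.

The succession $W_T$ contains $T$ copies of $W_1$ and $T-1$ gates, whose parameters sum to $T\Psi(1)-\Psi(T)$. Its duration is therefore at most $C_1T$, with $C_1$ independent of $T$.

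A nonempty block has *rank* $T$ if the smallest piece of the recursion containing it is a copy of $W_T$. For $T\ge2$, it then contains the middle gate of that copy.

**Step 2: the estimate for a block.** Suppose that a block of rank $T$ takes a distance $r\le C_0$ to $r'$. By Step 1,
$$r'\le e^{\Psi(T)}r.\tag{13}$$
By (10), $S(T)\to\infty$. Choose $T_0\ge1$ with $C_0e^{-S(T)}\le1/2$ for $T>T_0$, and put $C_2=C_0e^{\Psi(T_0)}$.

We claim that $r'\le C_2$. For $T\le T_0$ this follows from (13). For $T>T_0$, the part before the middle gate is empty or has smaller rank, so by induction the distance entering that gate is at most $C_2$. The part after the gate has weight at most $\Psi(u)$. Lemma 3(c) now gives
$$r'\le C_0(1+C_2)e^{-S(T)}\le C_2,\tag{14}$$
which proves the claim.

Take the geometric mean of (13) and the first bound in (14), with weights $a$ and $1-a$. By (10), for every $m'\ge1$,
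$$r'\le C(m')r^ae^{-\ell(m'T)}.\tag{15}$$
After enlarging the constant, this also holds for $T\le T_0$, by (13).

**Step 3: arbitrary intervals.** An interval of length $t$ consists of a possibly empty block, of duration $t'$, and at most two partial letters. Put $\varepsilon=\eta/(2\eta+2L_0)$.

If $t'\le\varepsilon t$, the transition map has Lipschitz constant at most
$$C_0^2e^{-\eta(t-t')+L_0t'}\le C_0^2e^{-\eta t/2}.$$
This suffices because $\ell(mt)=o(t)$. Otherwise $t\le C_1T/\varepsilon$, where $T$ is the rank of the block. Each partial letter is $C_0$-Lipschitz, so (15) with $m'=mC_1/\varepsilon$ applies. ∎

*Proof of Theorem 3.*

**Step 1: the planar system.** The sequence $T-u(T)$ starts at $1$, tends to infinity and increases by at most one at each step. It therefore takes every positive integer value. Choose $T_1=1$ and $T_{j+1}$ with $T_{j+1}-u(T_{j+1})=T_j$. Each $W_{T_j}$ is an initial segment of the next, so together they define a smooth regular system for all $t\ge0$. Lemma 5 gives (2). By (12), the Lie transport at the equilibrium $0$ is unbounded.

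To verify UGIAS, subdivide the segment between two initial points into pieces of length at most one. Lemma 5 bounds their distance after time $t$ by $\beta_0(r,t)=C(r^a+r)e^{-\ell(t)}$. The distance is also at most $re^{L_0t}$. The function
$$r\mapsto\sup_{t\ge0}\min\{re^{L_0t},\beta_0(r,t)\}$$
is finite and nondecreasing, and tends to zero with $r$. It is thus bounded by some $\alpha\in\mathcal K_\infty$. Replacing $\ell$ by a continuous nondecreasing function at bounded distance from it, and enlarging $C$, makes $\min\{\alpha,\beta_0\}$ a class $\mathcal{KL}$ bound.

**Step 2: the time-invariant system.** Let $f_j(z,s)$ be the field of $W_{T_j}$ on its time interval $[0,\tau_j]$, extended by zero. Choose a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\Lambda=L_0+1$ and $b_j(s)=\zeta(1-s)\zeta(1+s-\tau_j)$. For large numbers $N_j\ge\tau_j+3$, to be chosen, define on $\mathbb R^2\times(0,\infty)$
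$$s=10N_j-\ln w,\qquad\rho=N_j^{-1}\ln(1+|z|^2),\qquad\Sigma_j=\{-2\le s\le\tau_j+2\}.$$
The slabs $\Sigma_j$ will be disjoint. On $\mathbb R^3$, let $\dot w=-w$. Outside the slabs let $\dot z=-\Lambda z$, and on $\Sigma_j$ let
$$\dot z=-\Lambda\bigl(1-b_j(s)\zeta(\rho)\bigr)z+\zeta(\rho-3)f_j(z,s).\tag{16}$$

The right side differs from $-\Lambda z$ only when $-1<s<\tau_j+1$ and $\rho<5$. In that region $|z|\le e^{5N_j/2}$ and $w\ge e^{9N_j}$. We also have $|D_z^i\rho|\le CN_j^{-1}(1+|z|)^{-i}$ for $i=1,2$, while $|\partial_s^if_j|\le C|z|$ for $i\le2$ and $|\partial_sD_zf_j|\le C$. The system is therefore smooth and regular, with a bound $L$ independent of the choice of the $N_j$. The $w$-derivative of (16) is $O(e^{-N_j})$.

Along solutions, $\dot s=1$. Near $z=0$, for $0\le s\le\tau_j$, equation (16) is exactly $W_{T_j}$. By (12), the Lie transports of unit vectors are not uniformly bounded.

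**Step 3: one slab.** Consider two solutions initially at distance $r\le1$, on an interval of length $\tau$ during which the first stays in $\Sigma_j$. Their distance is at most $re^{L(\tau_j+4)}$ throughout.

Evaluate $s$ and $\rho$ in (16) along the first solution, obtaining a time-dependent planar equation. By the derivative bounds above, the $z$-component of the second solution satisfies this equation up to an error $B_jr/N_j$, where $B_j$ does not depend on $N_j$. For large $N_j$, Gronwall's inequality bounds the effect of this error by $re^{-\tau_j-4}$.

Moreover, $|\dot\rho|\le C/N_j$. For large $N_j$, either $\rho\le4$ throughout or $\rho\ge2$ throughout. In the first case, the planar equation is a damped part of $W_{T_j}$ together with at most four time units of pure damping, and Lemma 5 applies. In the second case it contracts at rate $\Lambda-L_0=1$. In either case, for every $m\ge1$, the final distance is at most
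$$C(m)r^ae^{-\ell(m\tau)},\tag{17}$$
with a constant independent of $j$.

**Step 4: all slabs.** Choose the $N_j$ successively, large enough for Step 3 and so that the travel time from $\Sigma_j$ to $\Sigma_{j-1}$ exceeds $4(L+1)(\tau_j+4)$.

The $w$-components of our two solutions always differ by at most one. Hence, while the first is outside the slabs, both satisfy the linear equation, and their distance decays at rate at least one.

Suppose that the first solution spends time $\tau$ in slabs during an interval of length $t$. If $\tau\le t/(2L+2)$, the final distance is at most $re^{L\tau-(t-\tau)}\le re^{-t/2}$. Since the $\tau_j$ increase, our choice of travel times ensures that this covers every interval meeting two or more slabs. In the remaining case only one slab is met, and (17) applies with $m=2L+2$. This proves (2), and UGIAS follows as in Step 1.

**Step 5: the scalar system.** Let
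$$f(x,t)=-\int_0^x\frac{\sqrt{y^2+e^{-2t}}}{1+\sqrt{y^2+e^{-2t}}}\,dy.$$
This field is smooth and regular. The distance $r(t)$ between two solutions satisfies
$$\dot r\le-\int_{-r/2}^{r/2}\frac{|y|}{1+|y|}\,dy\le-\frac{r^2}{4+2r},$$
so the system is UGIAS. After time $t$, an initial distance $r\le1$ is at most $\min\{r,6/t\}\le6r^at^{a-1}$. Along $x=0$, however, $f_x\ge-e^{-t}$, so the Lie transport of a unit vector never falls below $e^{-1}$.

In each example the Lie transport fails to be uniformly bounded or fails to tend to zero. Hence no FLF exists. ∎

**Remark 2.** If a UGIAS system has a bound with $\beta(r,0)=O(r)$ as $r\to0$, its Lie transport is uniformly bounded. The systems in cases 1 and 2 therefore admit no class $\mathcal{KL}$ bound that is differentiable at $r=0$. This answers the question in the remark following [5, Theorem 4], even for time-invariant systems.

## 6 Conclusion

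For systems with bounded first and second derivatives on manifolds of bounded geometry, sufficiently fast subexponential convergence already implies exponential contraction and the existence of an FLF. The required rate depends on the Hölder exponent of the estimate, and it changes form at the exponents $0$ and $1/2$. We have not decided the endpoint $c=\sqrt{8\ln2}$. The third derivatives of our examples are unbounded, so slower rates might suffice when more derivatives are bounded.
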